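# What Can a Checkpoint Detect in Asynchronous Dual Coordinate Descent?

Claude

*Autonomous unpublished manuscript*

***Abstract*—*PASSCoDe-fix* stabilizes asynchronous dual coordinate descent by stopping all threads at periodic checkpoints and halving the step size whenever the accumulated update is not a descent direction. We ask whether a checkpoint can really tell that the step size is too large. The descent test cannot. It can stay silent forever while the iterates converge to a wrong point, and with constant delay it can waste $2^{\Omega(\sqrt n)}$ passes on a perfectly conditioned problem with $n$ samples. The standard remedy, a sufficient-decrease test, restores linear convergence, but its worst-case slowdown is $\Theta(\tau^2)$ in the delay $\tau$. The reason is that a slow asynchronous pass can satisfy exactly the same identities as a sequential one. We then give a checkpoint rule that compares different passes. Using only objective values, it achieves the optimal slowdown $\Theta(\tau)$, and it loses only a constant factor when no damping is needed.**

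***Keywords*—Coordinate descent, Asynchronous algorithm, Step size selection**

## I. Introduction

Dual coordinate descent [6], [12] is a standard solver for linear SVMs, logistic regression and ridge regression. Its asynchronous version, *PASSCoDe* [7], lets many threads update a shared model without waiting for each other. It is fast on many datasets, but stale reads make it diverge on others.

Zhang and Hsieh [18] proposed a "semi-asynchronous" remedy, *PASSCoDe-fix*. After each pass the threads meet at a checkpoint and run a line search along the accumulated update. If that update is not a descent direction, the coordinate step size $\gamma$ is halved. Their convergence theorem concerns a fixed, sufficiently small $\gamma$. The guarantee they state for the full algorithm therefore rests on a further premise: *as long as $\gamma$ is too large, the checkpoint will notice.*

To our knowledge this premise has not been examined. In this paper we show that it is false, and we determine what a checkpoint should do instead. Our results, collected in Table I, are as follows:

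- *PASSCoDe-fix* need not converge, even with three threads in lock-step. On ridge regression with orthonormal samples and delay 17, it can need $2^{\Omega(\sqrt n)}$ passes to halve the objective gap.
- Comparing the actual decrease with the decrease promised by the updates gives a linear rate, but one that is quadratic in the delay. This is tight, and the lower bound covers a broad class of tests.
- We propose *PASSCoDe-bid*, in which step sizes compete for passes using the decreases they have delivered. It is within a constant factor of the guarantee of any fixed step size $2^{-k}$, plus $O((k+1)^2)$ passes per halving of the gap. Its dependence on the delay is linear, which no step size rule in this framework can improve.

**TABLE I:** Worst-case number of passes to halve the gap, for delay $\tau$ and bounded condition number.

| Checkpoint rule | Passes | Result |
|---|---|---|
| Descent test [18] | $2^{\Omega(\sqrt n)}$ already for $\tau=17$ | Theorem 1 |
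| Sufficient-decrease test | $\Theta(\tau^2)$ | Theorems 2, 3 |
| *PASSCoDe-bid* | $O(\tau)$ | Corollary 1 |
| Any rule | $\Omega(\tau)$ | Theorem 5 |

Section II reviews earlier work and Section III fixes the model. Section IV analyzes checkpoint tests, Section V presents the new algorithm, and Section VI concludes. The proofs are in the Appendix (Section VII).

## II. Related Work

**Asynchronous Coordinate Descent.** Constant step sizes give linear speedup when the delay is small relative to a data-dependent threshold [8], [7]. Cheung, Cole and Tao obtained a threshold of order $\sqrt n$, up to a ratio of Lipschitz constants [1], and showed that it is tight using adversarial schedules [2]. For arbitrary bounded delays, a step size of order $1/\tau$ is safe [13]. A user of these results must know which regime applies. Recent experiments with asynchronous Kaczmarz confirm that damping restores convergence at a substantial cost [3].

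**Unknown Delays.** Wu et al. [17] measure the delay of every update and keep the sum of step sizes in each delay window bounded. No prior bound on $\tau$ is needed, but a persistent delay $\tau$ shrinks the steps by a factor of order $\tau$ even when it is harmless. The delay-agnostic method of [16] uses a different update, built from a globally nonexpansive operator. We keep the updates of [18] and measure no delays.

**Safeguards and Portfolios.** It is classical that descent directions with exact line search can jam [15]. Our counterexamples show that this happens for the directions that *PASSCoDe* generates. The comparison of actual and promised decrease comes from trust-region methods [4]. Sharing time among candidate parameters, as in universal restart strategies [9], costs a logarithmic factor in the rate. To avoid this factor we rank candidates by previously observed gains, an idea found in lazy greedy algorithms [10] and in bandits with decaying rewards [5]. In our setting the gains are random and need not be monotone, and there are infinitely many candidates.

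## III. Background

The dual of $\ell_2$-regularized empirical risk minimization with convex losses $\ell_i$ and samples $x_i\in\mathbb R^d$ is

$$\min_{\alpha\in\mathbb R^n} D(\alpha):=\frac12\|w(\alpha)\|^2+\sum_{i=1}^n h_i(\alpha_i),\qquad w(\alpha)=\sum_{i=1}^n\alpha_ix_i,$$

where $h_i(a)=\ell_i^*(-a)$. We assume $\|x_i\|=1$. For nonzero samples this amounts to rescaling $\alpha_i$, and the updates of [18] are invariant under that rescaling. The *gap* is $G(\alpha)=D(\alpha)-\min D$, and $G_0$ is its initial value.

Upper bounds involving the condition number $\kappa\ge1$ assume

$$\operatorname{dist}(\alpha,\arg\min D)^2\le 2\kappa\, G(\alpha)\quad\text{for all feasible }\alpha. \tag{1}$$

This holds for the square, squared hinge and logistic losses by strong convexity, and for the hinge loss by an error bound [14]. Arithmetic is exact throughout, $\epsilon\in(0,1/2]$, and $c,C$ denote positive absolute constants that may change between occurrences.

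### A. Asynchronous Passes

We use the model of [7], [18]. A *pass* starts from $\alpha^1=\alpha^{\rm old}$ and performs $N$ updates, with $N=n$ unless stated otherwise. Update $j$ draws $i=i(j)$ uniformly and independently of the past, and reads

$$\hat w^j=w(\alpha^j)-\sum_{t=\max(1,j-\tau)}^{j-1}\ \sum_{f=1}^d(1-\xi_{j,t,f})\,\delta_t\,(x_{i(t)})_f\,e_f . \tag{2}$$

The bit $\xi_{j,t,f}\in\{0,1\}$ indicates whether update $j$ sees the write of update $t$ to feature $f$. The update then adds to $\alpha_i$ the maximizer $\delta_j$ in

$$W_i(a,m):=\max_\delta\Big\{-m\delta-\frac{\delta^2}{2\gamma}-h_i(a+\delta)+h_i(a)\Big\}, \tag{3}$$

with $a=\alpha_i^j$, $m=x_i^T\hat w^j$ and $\gamma\in(0,1]$.

A *schedule with delay $\tau$* chooses the bits for update $j$ as a function of the past and of $i(j)$. We write $\hat W_j$ for the value of (3) at update $j$, and call

$$\Phi=\sum_j\hat W_j$$

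the *promised decrease* of the pass. The threads can accumulate $\Phi$ at constant cost per update.

### B. The Checkpoint of PASSCoDe-fix

Let $\Delta\alpha$ and $\Delta w$ be the total changes in a pass. The checkpoint moves to $\alpha^{\rm old}+\beta\Delta\alpha$ for some $\beta\in[0,1]$. For quadratic $h_i$,

$$D(\alpha^{\rm old}+\beta\Delta\alpha)-D(\alpha^{\rm old})=A\beta^2+B\beta,$$

and *PASSCoDe-fix* minimizes this expression over $[0,1]$. For other losses it uses backtracking. It starts with $\gamma=1$ and halves $\gamma$ exactly when the directional derivative $B$ is nonnegative. We call this the *descent test*.

## IV. Limits of Checkpoint Tests

### A. Does the descent test notice a bad step size?

We start with an example in which the schedule is fixed in advance and all reads are consistent.

**Proposition 1.** *There is a logistic regression problem with one sample for which the following holds. Let three threads run in lock-step, and let $N$ be any multiple of six. From every sufficiently small $\alpha>0$, PASSCoDe-fix never halves $\gamma$ and converges to a non-optimal point.*

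The iterates approach a cycle of period two, and the checkpoint always sees the same phase of it. This refutes the unconditional guarantee stated in [18], but not the theorem there for fixed small $\gamma$.

To show that the problem persists when $n\gg\tau$ and $N=n$, we use a family that is very easy for sequential methods. Let $n$ be a power of two. A *Hadamard instance* has orthonormal samples $x_1,\dots,x_n\in\{\pm n^{-1/2}\}^n$, losses $\ell_i(z)=\frac12(z-y_i)^2$, and initial point $\alpha=0$. It has $\kappa=1$, and a sequential pass with $\gamma=1$ divides the expected gap by at least $e$.

**Theorem 1.** *For every sufficiently large power of four $n$, there are a Hadamard instance and a schedule with delay $17$ such that, with probability at least $1-2^{-c\sqrt n}$, PASSCoDe-fix runs for $2^{c\sqrt n}$ passes without halving either $\gamma$ or the gap.*

In this construction each pass blows up, yet ends in a descent direction. The line search responds with an exponentially small $\beta$, which also erases the useful part of the pass.

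### B. Does a sufficient-decrease test notice it?

The natural repair is to hold each pass to its promise. Fix $\sigma\in(0,1]$, start from $\gamma=1$, and accept the pass with $\beta=1$ if

$$D(\alpha^{\rm old})-D(\alpha^{\rm old}+\Delta\alpha)\ge\sigma\Phi. \tag{4}$$

Otherwise discard the pass and halve $\gamma$. The following lemma underlies all of our delay-dependent upper bounds.

**Lemma 1.** *Consider a pass that starts with gap $G$, under any schedule with delay $\tau$.*

*(a) If $\gamma\le1/(2\tau+1)$, then (4) holds with $\sigma=1$ for every index sequence.*

*(b) For every $\gamma\in(0,1]$, with probability at least $1/2$,*

$$\Phi\ge\frac{\gamma\,G}{128\,\kappa\,(1+\gamma\tau)^2}.$$

Part (a) is the usual energy argument for delayed updates, as in [13]. The two parts together give a linear rate.

**Theorem 2.** *Under any schedule with delay $\tau$, the rule (4) reaches gap $\epsilon G_0$ after $O\big(\sigma^{-1}\kappa(1+\tau)^2\log(1/\epsilon)\big)$ passes in expectation.*

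By Lemma 1, the tuned step size $1/(2\tau+1)$ needs only $O(\kappa(1+\tau)\log(1/\epsilon))$ passes. The extra factor of $\tau$ in Theorem 2 is nevertheless real. On a Hadamard instance, every *sequential* pass with $\gamma=1$ satisfies

$$D(\alpha^{\rm old})-D(\alpha^{\rm old}+\Delta\alpha)=\Phi=A=-\frac B2=\|\Delta\alpha\|^2=\|\Delta w\|^2. \tag{5}$$

In words, the pass delivers exactly what it promised, and exact line search returns $\beta=1$. An asynchronous pass can do the same while making very little progress.

**Theorem 3.** *Let $n\ge 2$ be a power of two and $C\log n\le\tau\le\sqrt n$. There are a Hadamard instance and a schedule with delay $\tau$ such that the run with $\gamma=\beta=1$ has the following property with probability at least $1-1/n$. Each of the first $c\tau^2$ passes satisfies (5) with a positive value, and the gap after these passes is at least $G_0/2$.*

Hence every rule that takes $\beta=1$ and keeps $\gamma$ when (5) holds needs $\Omega(\tau^2)$ passes. This includes (4) for every $\sigma$, tests that react to a short line-search step, and two-sided tests of actual against promised decrease.

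The mechanism differs from divergence. Stale writes of size $1$ add up to errors of order $\tau$, and these errors hide gradients of order $\tau$ from the threads. A gradient that no thread sees contributes to neither side of (4).

## V. Proposed Algorithm

### A. How to choose the step size without a test?

A pass in Theorem 3 looks poor only when compared with a pass at another step size. We therefore make the checkpoint perform such comparisons.

Let $\mathrm{Pass}(k)$ run one pass with $\gamma=2^{-k}$, undo it if $D$ increased, and return the resulting decrease of $D$. We call $k$ the *level*. A *bid* is a pair $(k,q)$, read as a claim that level $k$ can decrease $D$ by the *price* $q$.

---

**Algorithm 1** *PASSCoDe-bid*

**Require:** Initial $\alpha$ and $w=w(\alpha)$, and an empty priority queue of bids

For round $=1,2,\dots$

1. *(Probe)* Draw $k\in\{0,1,\dots\}$ with probability $\pi_k=\frac1{(k+1)(k+2)}$, and set $v\leftarrow\mathrm{Pass}(k)$.
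2. Insert the bids $(k,v/4^l)$ for $l=0,\dots,\lfloor\log_2(k+1)\rfloor$.
3. *(Serve)* Do the following four times, stopping if the queue is empty:
   - Remove a bid $(k',q)$ of highest price, and set $v\leftarrow\mathrm{Pass}(k')$.
   - If $v\ge q$, the bid is *honored*: insert three copies of $(k',q)$.

---

The worker threads are unchanged. As in [18], a checkpoint costs $O(n+d)$, apart from the queue operations.

Copies of a bid that is honored at least half of the time form a supercritical branching process. Once a good level is found, it therefore tends to stay in the queue. While it stays, every pass in step 3 is spent on a bid that promises at least as much. Failed passes consume bids, so they can be charged to earlier probes and successes.

### B. How fast does it converge?

The next theorem uses neither (1) nor (2). It makes an assumption about one unknown level, and allows all other levels to behave arbitrarily.

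**Theorem 4.** *Fix $k\ge0$ and $\theta\in(0,1]$, and let $T_\epsilon$ be the number of passes that Algorithm 1 needs to reach gap $\epsilon G_0$.*

*(a) Suppose each call of $\mathrm{Pass}(k)$ returns at least $\theta$ times the current gap with probability at least $1/2$, conditionally on the past. Then*

$$E[T_\epsilon]=O\Big(\Big(\frac1\theta+(k+1)^2\Big)\log\frac1\epsilon\Big).$$

*(b) If each call returns at least $\theta$ times the current gap in conditional expectation, then $E[T_\epsilon]=O\big((k+1)^2\theta^{-1}\log(1/\epsilon)\big)$.*

Part (b) follows from the probes alone. Taking $k=0$, it shows that any per-pass contraction enjoyed by undamped *PASSCoDe* is inherited up to a constant factor. Part (a) is the main result, since it makes the cost of searching for the level additive.

Now take $k=\lceil\log_2(2\tau+1)\rceil$. By Lemma 1, part (a) applies with $\theta=1/(576\kappa(2\tau+1))$. Since $(k+1)^2=O(1+\tau)$, we obtain the following.

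**Corollary 1.** *Under any schedule with delay $\tau$, Algorithm 1 satisfies $E[T_\epsilon]=O\big(\kappa(1+\tau)\log(1/\epsilon)\big)$.*

This is the tuned rate, obtained without knowledge of $\tau$, $\kappa$ or $\min D$ and without an extra logarithm. Its dependence on $\tau$ is optimal in the framework of [18].

**Theorem 5.** *Let $n$ be a power of two and $1\le\tau\le n$. There are a Hadamard instance and a schedule with delay $\tau$ on which every rule for choosing $\gamma\in(0,1]$ and $\beta\in[0,1]$ needs at least $\tau/52$ passes to halve the gap. This holds even if the rule knows $\tau$ and changes $\gamma$ at every update.*

## VI. Conclusions

The descent test can miss a bad step size indefinitely, and the sufficient-decrease test can accept one at a cost quadratic in the delay. Comparing objective decreases across passes gives the optimal linear dependence, with checkpoints of the same cost.

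Our results are worst-case statements. We have not optimized constants or run experiments. Theorems 1, 3 and 5 use partially visible writes chosen with knowledge of the samples drawn, which the model (2) allows. Whether similar bounds hold for schedules fixed in advance remains open.

## References

[1] Y. K. Cheung, R. Cole, and Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. *arXiv:1811.03254*, 2018.

[2] Y. K. Cheung, R. Cole, and Y. Tao. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. *arXiv:1811.05087*, 2018.

[3] E. Coleman. Adaptive row selection meets asynchrony in randomized Kaczmarz. *arXiv:2607.08313*, 2026.

[4] A. R. Conn, N. I. M. Gould, and P. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[5] H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *IJCAI*, 2016.

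[6] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *ICML*, 2008.

[7] C.-J. Hsieh, H.-F. Yu, and I. S. Dhillon. PASSCoDe: Parallel asynchronous stochastic dual co-ordinate descent. In *ICML*, 2015.

[8] J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM Journal on Optimization*, 25, 2015.

[9] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

[10] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*. Springer, 1978.

[11] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144, 2014.

[12] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14, 2013.

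[13] T. Sun, R. Hannah, and W. Yin. Asynchronous coordinate descent under more realistic assumptions. In *NIPS*, 2017.

[14] P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *JMLR*, 15, 2014.

[15] P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16, 1972.

[16] X. Wu, C. Liu, S. Magnússon, and M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. *arXiv:2305.08535*, 2023.

[17] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson. Delay-adaptive step-sizes for asynchronous learning. *arXiv:2202.08550*, 2022.

[18] H. Zhang and C.-J. Hsieh. Fixing the convergence problems in parallel asynchronous dual coordinate descent. In *ICDM*, 2016.

## VII. Appendix

Let $m_j=x_{i(j)}^Tw(\alpha^j)$ be the true margin at update $j$, and let $\eta_j=x_{i(j)}^T\hat w^j-m_j$ be the read error.

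We first describe the dynamics on a Hadamard instance. Here $h_i(a)=a^2/2-y_ia$ and $x_i^Tw(\alpha)=\alpha_i$. In terms of the *residual* $r=y/2-\alpha$,

$$G=\|r\|^2,\qquad A=\|\Delta\alpha\|^2=\|\Delta w\|^2,\qquad B=-2(r^{\rm old})^T\Delta\alpha. \tag{6}$$

With $z_j=\eta_j/2$, solving (3) gives

$$\delta_j=\frac{2\gamma}{1+\gamma}\,(r_{i(j)}-z_j). \tag{7}$$

For $\gamma=1$, the update sets the residual to $z_j$, and $\hat W_j=\delta_j^2$. A sequential pass has $z_j=0$ for all $j$, which gives (5).

Let $I_j$ be the set of updates $t\in[\max(1,j-\tau),j-1]$ with $i(t)\ne i(j)$, and let $S_j=\sum_{t\in I_j}|\delta_t|$. For $t\in I_j$, half of the products $(x_{i(t)})_f(x_{i(j)})_f$ equal $1/n$ and the other half equal $-1/n$. By (2), the schedule can therefore realize

$$z_j=\sum_{t\in I_j}\frac{p_t\,\delta_t}{2n}\quad\text{for any integers }|p_t|\le n/2. \tag{8}$$

### A. Proof of Proposition 1

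Take $x=1$ and $\ell(z)=K\log(1+e^{-z})$ with $K=3(1+e^3)$. Then $h'(a)=\log(a/(K-a))$, so the optimum is $\alpha=3$, and $h''(3)=(1+e^{-3})/3<1/2$.

Let $\psi:\mathbb R\to(0,K)$ be the inverse of $a\mapsto a+h'(a)$. It is strictly increasing, with $\psi(0)=3$ and $\rho:=\psi'(0)>2/3$. For $\gamma=1$, an update that reads $\hat w=a$ moves the dual variable from $a'$ to $\psi(a'-a)$.

In lock-step, each group of three updates reads the value $a$ held at the start of the group. The group maps $a$ to

$$\varphi(a)=\psi\big(\psi(3-a)-a\big).$$

This map is strictly decreasing, fixes $3$, and has $\varphi'(3)=-\rho-\rho^2<-1$. So $F=\varphi\circ\varphi$ is strictly increasing, $F(0)>0$, and $F(a)<a$ just below $3$. The smallest positive fixed point $u$ of $F$ therefore satisfies $u<3$, and $a<F(a)<u$ for all $a\in(0,u)$.

A pass maps $a\in(0,u)$ to $F^{N/6}(a)\in(a,u)$. Since $D'(a)<0$, this is a strict descent direction, and $\gamma$ is kept. Any $\beta\in[0,1]$ leaves the iterate in $[a,u)$. The iterates thus converge to a limit that is at most $u<3$. ∎

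### B. Proof of Theorem 1

Let $\nu=\sqrt n$. Give $\nu$ *marked* samples the label $2$ and all others the label $0$, so that $G_0=\nu$.

**Schedule.** For a marked coordinate, take $z_j=0$. For an unmarked coordinate $i$, fix a sign $s_i$ with $s_ir_i^{\rm old}\le0$. Take $z_j$ to be whichever of $s_iS_j/4$ and $s_iS_j/8$ is farther from the current $r_i$. Both values are allowed by (8), and

$$|\delta_j|\ge S_j/16,\qquad |z_j|\ge S_j/8. \tag{9}$$

Every coordinate drawn in the pass ends with $r_i^{\rm new}r_i^{\rm old}\le0$. Hence it satisfies

$$r_i^{\rm old}\Delta\alpha_i\ge(r_i^{\rm old})^2,\qquad|\Delta\alpha_i|\ge|r_i^{\rm new}|. \tag{10}$$

**One pass.** Suppose $\gamma=1$ and all marked residuals are at least $3/4$ at the start of a pass. We show that $B<0$ and $\|\Delta\alpha\|\ge2^{c\nu}$ with probability at least $1-2^{-c\nu}$.

A *run* is a draw of a marked coordinate not drawn earlier in the pass, followed immediately by $\nu$ draws of distinct unmarked coordinates. Split the first $n/8$ draws into $\nu/16$ blocks of length $2\nu$. If at most $\nu/2$ marked coordinates were drawn before a block, that block contains a run with conditional probability at least

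$$\big(1-(1-\tfrac1{2\nu})^\nu\big)\big(1-\tfrac2\nu\big)^\nu\ge(1-e^{-1/2})/16.$$

The number of marked draws among the first $n/8$ is binomial with mean $\nu/8$, so it exceeds $\nu/2$ with probability at most $2^{-c\nu}$. Thus a run exists except with probability $2^{-c\nu}$. When one exists, $B<0$ by (6) and (10).

Let the first run start at update $j_0$, so that $|\delta_{j_0}|\ge3/4$. The coordinates in a run are distinct, so (9) and induction give

$$S_{j_0+u}\ge\frac34\Big(\frac{17}{16}\Big)^{\lfloor(u-1)/17\rfloor},\qquad u=1,\dots,\nu.$$

The last $\nu/2$ coordinates of the run therefore receive residuals of magnitude at least $2^{c\nu}$.

We bound the probability that all of them are drawn again. The draws after the run are independent and uniform, and there are at most $n$ of them. Condition on the positions at which $l$ of these coordinates are redrawn, each at least once. At most $n-l$ positions remain, each uniform over $n-l$ coordinates. The next coordinate is then missed with probability at least $(1-\frac1{n-l})^{n-l}\ge1/4$. So all are redrawn with probability at most $(3/4)^{\nu/2}$. If one is not redrawn, (10) gives $\|\Delta\alpha\|\ge2^{c\nu}$.

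**Many passes.** Fix the constant $c$ obtained above. In such a pass $\gamma$ is kept, and by (6),

$$\beta\le\frac{\|r^{\rm old}\|}{\|\Delta\alpha\|}\le\sqrt\nu\,2^{-c\nu}.$$

Each marked residual is multiplied by $1$ or by $1-\beta$. For large $n$, induction and a union bound show that for $2^{c\nu/2}$ passes, $\gamma$ stays at $1$ and all marked residuals stay at least $3/4$, except with probability $2^{-c\nu/2}$. The gap then stays at least $9G_0/16$. ∎

### C. Proof of Lemma 1

The function maximized in (3) is $1/\gamma$-strongly concave and vanishes at $\delta=0$. Hence $\hat W_j\ge\delta_j^2/(2\gamma)$. By (2) and the Cauchy–Schwarz inequality, $|\eta_j|\le\sum_{t=\max(1,j-\tau)}^{j-1}|\delta_t|$. Therefore

$$\sum_j\eta_j^2\le\tau^2\sum_j\delta_j^2,\qquad \sum_j|\eta_j\delta_j|\le\tau\sum_j\delta_j^2,\qquad\sum_j\delta_j^2\le2\gamma\Phi. \tag{11}$$

Expanding the quadratic part of $D$ gives

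$$D(\alpha^j)-D(\alpha^{j+1})=\hat W_j+\eta_j\delta_j+\frac12\Big(\frac1\gamma-1\Big)\delta_j^2. \tag{12}$$

Summing (12) and using (11) proves (a).

For (b), we compare $\hat W_j$ with $W_j^*=W_{i(j)}(\alpha^j_{i(j)},m_j)$, as in [1]. The two functions being maximized differ by $\eta_j\delta$, so strong concavity gives

$$\hat W_j+\eta_j\delta_j\le W_j^*\le\hat W_j+\eta_j\delta_j+\gamma\eta_j^2/2 .$$

The upper bound and (11) yield $\sum_jW_j^*\le Q:=(1+\gamma\tau)^2\Phi$. The lower bound shows that (12) is at most $W_j^*+\hat W_j$. Both terms are nonnegative, so

$$G-G(\alpha^j)\le2Q\quad\text{for all }j. \tag{13}$$

Next we use a standard estimate (cf. [11]). For feasible $\alpha$, let $\alpha+u$ be the nearest optimum. Choose $\delta=su_i$ in (3), with $s=\gamma/(2\kappa)$. Convexity and (1) give

$$\sum_iW_i\big(\alpha_i,x_i^Tw(\alpha)\big)\ge D(\alpha)-D(\alpha+su)-\frac{s^2\|u\|^2}{2\gamma}\ge\frac{\gamma\,G(\alpha)}{4\kappa}. \tag{14}$$

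Assume $G>0$ and let $b=\gamma G/(8\kappa)$. Define $Y_j=\min(W_j^*/b,1)$ if $G(\alpha^j)\ge G/2$, and $Y_j=1$ otherwise. Nonnegative numbers satisfy $\sum_i\min(a_i,1)\ge\min(\sum_ia_i,1)$, so (14) implies $E[Y_j\mid\text{past}]\ge1/n$.

Using $e^{-2y}\le1-(1-e^{-2})y$ on $[0,1]$ and Markov's inequality,

$$\Pr\Big(\sum_{j=1}^nY_j<\frac1{16}\Big)\le\exp\Big(\frac18-1+e^{-2}\Big)<\frac12 .$$

Suppose $\sum_jY_j\ge1/16$. If $G(\alpha^j)\ge G/2$ for all $j$, then $Q\ge\sum_jW_j^*\ge b/16$. Otherwise (13) gives $Q>G/4\ge b/16$. This proves (b). ∎

### D. Proof of Theorem 2

By Lemma 1(a), at most $\lceil\log_2(2\tau+1)\rceil$ passes are rejected, and $\gamma\ge1/(4\tau+2)$ at all times. Hence

$$(1+\gamma\tau)^2/\gamma=1/\gamma+2\tau+\gamma\tau^2\le3(1+\tau)^2 .$$

By Lemma 1(b), each pass has $\Phi\ge\theta G$ with conditional probability at least $1/2$, where $\theta=1/(384\kappa(1+\tau)^2)$. Each such pass is either rejected or multiplies the gap by at most $1-\sigma\theta$. So $\lceil\log_2(2\tau+1)\rceil+\lceil\log(1/\epsilon)/(\sigma\theta)\rceil$ such passes suffice, and the expected wait for each is at most two passes. ∎

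### E. Proof of Theorem 3

Decreasing $\tau$ by a factor less than two, we may assume it is a power of two. Taking $C$ large, we may assume $L:=\tau/64\ge8$. Let $T=\lfloor L^2/24\rfloor$.

Call a coordinate *large* if its residual is $L$, and *small* if its residual is $\pm1$. Choose the labels so that initially half of the coordinates are large and half are small. Then $G_0=n(L^2+1)/2$.

**Schedule.** Split each pass into blocks of $\tau/2$ updates. The pass begins with an *opening*, in which $z_j=0$, lasting until five large coordinates have been drawn. After the opening:

- in each block, the first $\tau/16$ draws of small coordinates not yet changed in this pass are *flipped*, with $z_j=-r_{i(j)}$;
- in the whole pass, the first $n/L^2$ draws of large coordinates are *halved*, with $z_j=L/2$;
- every other update has $z_j=r_{i(j)}$, so that $\delta_j=0$.

The construction *fails*, and uses $z_j=0$ from then on, if one of the following occurs during the first $T$ passes:

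1. one opening needs more than $\tau/8$ draws;
2. the openings together need more than $n/8$ draws;
3. a block ends with fewer than $\tau/16$ flips;
4. a pass ends with fewer than $n/L^2$ halvings.

**Feasibility.** Before failure, every required $z_j$ is an integer in $[-L,L]$. If $|\delta_t|\in\{2,L\}$, then $|\delta_t|$ divides $n/2$. By (8), an update $t\in I_j$ of this size can contribute any multiple of $1/4$ in $[-|\delta_t|/4,|\delta_t|/4]$. It thus suffices that such updates in $I_j$ have total size at least $4L$.

For $j\le\tau$ after the opening, $I_j$ contains at least four of the five opening updates of size $L$. For $j>\tau$, the preceding block contains $4L$ flips on distinct coordinates. All but at most one lie in $I_j$, and they have total size at least $2(4L-1)\ge4L$.

**Probability of failure.** Before failure, at least $n/2-T(5+n/L^2)\ge n/4$ coordinates are large. A pass has at most $n/8$ flips, and the openings remove at most $n/8$ small coordinates. So at least $n/4$ coordinates are small and unchanged in the current pass. Each of these two kinds is therefore drawn with conditional probability at least $1/4$.

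Let $Z_s$ be binomial with $s$ trials and success probability $1/4$. A single failure of type 1, 2, 3 or 4 has probability at most, respectively,

$$\Pr(Z_{\tau/8}<5),\quad\Pr(Z_{n/8}<5T),\quad\Pr(Z_{3\tau/8}<\tau/16),\quad\Pr(Z_{n/2}<n/L^2).$$

Both $5T$ and $n/L^2$ are at most $n/64$, so each probability is at most $e^{-c\tau}$ by the Chernoff bound. There are at most $n^2$ such events. For large $C$, the total is at most $1/n$.

**Identities.** In a pass without failure, each coordinate changes at most once. Hence $\Phi=\sum_j\delta_j^2=\|\Delta\alpha\|^2=A>0$.

An update from residual $r$ to $r'$ decreases $D$ by $r^2-r'^2$ and promises $(r-r')^2$. The difference is $2r'(r-r')$. It equals $L^2/2$ for a halving, $-4$ for a flip, and $0$ for every other update. The sum over the pass is

$$\frac n{L^2}\cdot\frac{L^2}2-4\cdot\frac n8=0 .$$

So the actual decrease $-A-B$ equals $\Phi$, and (5) follows from (6). After $T$ passes, at least $n/4$ coordinates are large and at least $n/4$ are small. The gap is then at least $G_0/2$. ∎

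### F. Proof of Theorem 4

For (b), the probe of each round multiplies the conditional expectation of the gap by at most $1-\pi_k\theta$. More than $t$ rounds are thus needed with probability at most $\min\{1,(1-\pi_k\theta)^t/\epsilon\}$. Summing over $t$ proves the claim, since a round has at most five passes.

For (a), let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\lambda=\lfloor\log_2(k+1)\rfloor$. Note that $1/\pi_k\le4^{\lambda+1}$. For $s=0,\dots,J-1$, *stage* $s$ consists of the rounds that start with gap in $(g/2,g]$, where $g=2^{-s}G_0$. We first analyze one stage.

**Anchors.** Let $a=\theta g/2$. An *anchor* is a bid of level $k$ with price in $(a/4,a]$. Let $Z$ be the number of anchors, recorded after each pass and its queue updates.

While the gap exceeds $g/2$, a served anchor is honored with conditional probability at least $1/2$. Serving an anchor changes $Z$ by $+2$ if it is honored and by $-1$ otherwise. No other pass decreases $Z$. Since

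$$\tfrac12\big(\tfrac23\big)^2+\tfrac12\big(\tfrac23\big)^{-1}<1,$$

the process $(2/3)^Z$, stopped when the gap is at most $g/2$, is a supermartingale. So from any state with $Z\ge1$, the stopped process reaches $Z=0$ with probability at most $2/3$.

**Rounds without an anchor.** Call a round of the stage *idle* if it starts with $Z=0$. An idle round is a *hit* if its probe has level $k$ and returns $v\ge a$. This has conditional probability at least $\pi_k/2$. There are two kinds of hits:

- If $v\le4^\lambda a$, then the first of the prices $v,v/4,\dots,v/4^\lambda$ that is at most $a$ gives an anchor. With probability at least $1/3$, the stage then has no further idle round. The expected number of these hits is at most $3$.
- If $v>4^\lambda a$, the probe decreases the gap by more than $4^\lambda a$. There are at most $g/(4^\lambda a)=2/(4^\lambda\theta)$ of these hits.

The expected number of idle rounds in the stage is therefore at most

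$$\frac2{\pi_k}\Big(3+\frac2{4^\lambda\theta}\Big)\le\frac6{\pi_k}+\frac{16}\theta. \tag{15}$$

**Covered rounds.** Call a round *covered* if $Z\ge1$ throughout it and it is not the last round of its stage. If $Z$ drops to zero in step 3, it stays zero until the next probe. So an uncovered round is idle, or precedes an idle round of the stage, or is the last one. By (15), the number $U$ of uncovered rounds in all stages satisfies

$$E[U]\le J\Big(\frac{12}{\pi_k}+\frac{32}\theta+1\Big). \tag{16}$$

A covered round serves four bids, each of price above $a/4$. The covered rounds of a stage together decrease the gap by at most $g/2$. They therefore honor at most $(g/2)/(a/4)=4/\theta$ bids. Over all stages, at most $4U+4J/\theta$ bids are honored.

**Counting bids.** Let $R$ be the total number of rounds in all stages, truncated at an arbitrary fixed integer. Let $M$ be the number of bids inserted in step 2 of these rounds. A probe level $k'$ satisfies $\Pr(k'+1\ge2^l)=2^{-l}$, so a probe inserts $\sum_{l\ge0}2^{-l}=2$ bids in expectation. By Wald's identity, $E[M]=2E[R]$.

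No more bids can be served than were inserted, so

$$4(R-U)\le M+3\Big(4U+\frac{4J}\theta\Big).$$

Taking expectations and using (16),

$$E[R]\le8E[U]+\frac{6J}\theta\le J\Big(\frac{96}{\pi_k}+\frac{262}\theta+8\Big).$$

Monotone convergence removes the truncation, and $T_\epsilon\le5R$ completes the proof. ∎

### G. Proof of Theorem 5

Give all samples the label $2$, so that every residual starts at $1$ and $G_0=n$. Let $z_j$ be the largest value allowed by (8) that does not exceed $r_{i(j)}$. Since $0$ is allowed, (7) gives

$$0\le\delta_j\le r_{i(j)}-z_j\le r_{i(j)}.$$

So the residuals stay in $[0,1]$, and the updates to any one coordinate in a pass sum to at most $1$.

The values in (8) range from $0$ to $S_j/4$ with gaps of at most $1/(2n)$. Hence $S_j\ge4$ implies $\delta_j\le1/(2n)$.

Split a pass into $\lceil n/\tau\rceil$ blocks of length at most $\tau$. When the running sum of the $\delta_j$ in a block first reaches $5$, it is less than $6$. Every later update in that block has $S_j\ge5-1=4$. Therefore

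$$\sum_j\delta_j\le6\lceil n/\tau\rceil+\frac12\le\frac{13n}\tau .$$

For any $\beta\in[0,1]$, the residuals remain in $[0,1]$ after the checkpoint, and $G=\|r\|^2$ falls by at most $2\sum_j\delta_j\le26n/\tau$. Reducing the gap by $n/2$ thus takes at least $\tau/52$ passes. ∎
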